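# A sharp worst-case threshold for posterior sampling with rounded Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian models for discrete data are often built by rounding a Gaussian model, in the hope that efficient computation carries over. We study how far this is possible when the rounding cells are known and have width at most $\Delta$ noise standard deviations. Let $\chi$ bound the posterior covariance of the mean vector for all unrounded data, and let $\lambda(\Delta)$ be the spectral gap of a standard normal truncated to $[-\Delta/2,\Delta/2]$. Over all sample sizes and priors with this bound, the worst-case convergence rate of the data augmentation Gibbs sampler is exactly $\min\{1,\chi/\lambda(\Delta)\}$. When $\chi>\lambda(\Delta)$, no sampler runs in polynomial time for all such priors unless NP = RP, even if the unrounded posterior can be sampled exactly. Hardness also occurs for independent spike-and-slab priors with the orthogonal Walsh–Hadamard design. For worst-case data, this problem is tractable when $\chi<\lambda(\Delta)$ and NP-hard when $\chi>1+12/\Delta^2$. For sufficiently sparse priors, these bounds locate the critical width within a factor of 1.11, and that width tends to zero with the prior inclusion probability.

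## 1 Introduction

Rounding a continuous data model is a convenient way to obtain a model for integer responses. Kowal and Wu (2021) showed that it can also preserve direct Monte Carlo inference. They derived the posterior for Gaussian priors, gave a scalable sampler for sparse means, and suggested extensions to wavelets and other latent models. This paper identifies the computational limit of such extensions. For bounded cells, we obtain (i) the exact worst-case rate of the Gibbs sampler over general priors, (ii) a matching lower bound for all algorithms, and (iii) nearly matching bounds for sparse means in a fixed orthogonal basis.

The model is
$$y_i=h\circ g^{-1}(z_i),\qquad z_i=\mu_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n,\tag{1}$$
where the rounding operator $h$ and the increasing transformation $g$ are known. The mean vector $\mu$ is any measurable function of a parameter $\theta$ with a proper prior. Observing $y$ confines $z$ to a box $\mathcal C_y$, whose sides we call *cells*. We assume that the observed cells have length at most $\Delta<\infty$.

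**Example 1.** For *rounded data*, $y_i=\lfloor z_i/\Delta+1/2\rfloor$. All of our lower bounds use this case.

**Example 2.** For *sparse means in an orthogonal basis*, the data are rounded, $\mu=X\theta$ for an orthogonal $n\times n$ matrix $X$, and independently over $j$,
$$[\theta_j\mid\gamma_j]\sim\gamma_jN(0,\psi)+(1-\gamma_j)\delta_0,\qquad \gamma_j\sim\mathrm{Bernoulli}(\alpha).\tag{2}$$
Given $z$, the posterior factorizes for every such $X$. Given $y$, it factorizes when $X=I_n$, which is the design treated by Kowal and Wu (2021).

Two quantities govern the results. The first is the *susceptibility* of the continuous data model,
$$\chi=\sup_{z\in\mathbb R^n}\|\mathrm{Cov}(\mu\mid z)\|_{\rm op}.$$
Tweedie's formula gives $\mathrm{Cov}(\mu\mid z)=I_n+\nabla^2\log p(z)$, so $\chi\le1$ exactly when the prior predictive density is log-concave. The second is the spectral gap of a cell,
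$$\lambda(\Delta)=\inf_f\frac{\mathbb E f'(U_0)^2}{\mathrm{Var}\,f(U_0)},\qquad U_0\sim N(0,1)\text{ truncated to }[-\Delta/2,\Delta/2].$$
For instance, $\lambda(1)\approx10.4$ and $\lambda(2)=3$. The worst-case threshold is $\chi=\lambda(\Delta)$.

We call a sampling problem *NP-hard* if a randomized polynomial-time algorithm with total variation error at most $1/4$ on every input would imply NP = RP. Lower bounds concern discrete functionals of $\theta$, so the precision of the output plays no role. Upper bounds count iterations or one-dimensional draws.

Section 2 discusses earlier work. Section 3 establishes the threshold for general priors, Section 4 treats sparse means, and Section 5 concludes. Appendix A contains the proofs.

## 2 Related work

With a Gaussian prior, the posterior under (1) reduces to a truncated multivariate normal (Durante, 2019; Kowal and Wu, 2021), which can be sampled exactly by the method of Botev (2017). The usual alternative is data augmentation (Albert and Chib, 1993). The closest mixing bounds are those of Lee and Zhang (2024) and Ascolani and Zanella (2025), whose analyses of probit regression rely on log-concavity. We allow arbitrary priors and account for the cell width.

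Bruna and Han (2024) ask when a Gaussian denoiser can be turned into a posterior sampler for linear observations. We take the term susceptibility from them. They give a sufficient condition in terms of this quantity and derive hardness from Ising models; Gupta et al. (2024) give a cryptographic lower bound. That hardness requires a non-orthogonal measurement matrix, since an orthogonal one reduces the problem to denoising. Work on spike-and-slab sampling, such as Kumar et al. (2026), likewise concerns non-orthogonal designs. In our examples the linear problem is easy, and rounding makes it hard.

For Ising models, the spectral condition of Bauerschmidt and Bodineau (2019) and Eldan et al. (2022) is optimal, as conjectured by Kunisky (2024) and proved by Galanis et al. (2024). From the latter paper and Sly (2010) we borrow the idea of coupling bistable components to encode a maximum cut. Two further constructions are needed here. One reaches a threshold set by a Poincaré constant instead of a variance. The other encodes the graph in integer responses alone, with the prior and design fixed.

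## 3 Posterior sampling for general latent models

Any sampler for $p(\theta\mid z)$ can be inserted in the following algorithm.

> **Algorithm 1: Data augmentation for $p(\theta\mid y)$.** Repeat:
> 1. Draw each $z_i$ independently from $N(\mu_i,1)$ truncated to its cell.
> 2. Draw $\theta$ from $p(\theta\mid z)$.

Its *rate* $\rho$ is the norm of its transition operator on mean-zero functions in $L^2\{p(\theta\mid y)\}$. Equivalently, $\rho$ is the supremum of the stationary lag-one autocorrelations of functions of $\theta$ (Liu et al., 1994).

We first record a classical comparison (see Bakry and Qian, 2000; Andrews and Ni, 2012).

**Lemma 1.** *If $U$ is a unit-variance normal truncated to an interval of length at most $\Delta$, then $\mathrm{Var}\,f(U)\le\mathbb Ef'(U)^2/\lambda(\Delta)$ for all smooth $f$. Moreover,*
$$\max\Big\{1,\ \frac12+\frac{\pi^2}{\Delta^2}\Big\}<\lambda(\Delta)\le\frac12+\frac{\pi^2}{\Delta^2}+\frac{\Delta^2}{16}.$$

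### 3.1 The exact worst-case rate

**Theorem 1.** *(a) For any model (1) with observed cells of length at most $\Delta$, we have $\rho\le\chi/\lambda(\Delta)$. If the chain starts from $p(\theta\mid z=c)$, where $c$ is the center of $\mathcal C_y$, its total variation error after $t$ iterations is at most*
$$\tfrac12\rho^t\exp\big\{\Delta\|\mathbb E(\mu\mid z=c)-c\|_1/4+\chi n\Delta^2/16\big\}.$$

*(b) Fix $\Delta,\chi_0>0$ and consider rounded data with $y=0$. The supremum of $\rho$ over all $n$ and all models with $\chi\le\chi_0$ is $\min\{1,\chi_0/\lambda(\Delta)\}$. If $\chi_0>\lambda(\Delta)$, there are such models with $1-\rho\le e^{-c_1n}$ for a constant $c_1>0$ and all large $n$.*

For a Gaussian prior in a linear model, $\chi<1$. Thus $\rho<1/3$ whenever $\Delta\le2$, regardless of the design, the dimension and the prior covariance.

Part (a) combines a conditional Poincaré inequality with a covariance bound, in the spirit of analyses of the proximal sampler (Chen et al., 2022). The main point is that the resulting constant cannot be improved.

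### 3.2 A lower bound for all algorithms

Above the threshold, changing the algorithm does not help in the worst case.

**Theorem 2.** *Fix $\Delta>0$ and $\chi_0>\lambda(\Delta)$. For all large $K$, each graph $\Gamma$ on $K$ vertices determines a rounded data model with $n=O(K^{10})$ and $\theta=(s,\mu)\in\mathbb R^K\times\mathbb R^n$ such that:*

1. *$\chi\le\chi_0$;*
2. *for every $z$, an exact draw from $p(\theta\mid z)$ requires only $K+n$ draws from explicit one-dimensional densities;*
3. *given $\Gamma$, sampling the posterior of $\mathrm{sign}(s)$ at $y=0$ is NP-hard.*

The priors themselves are simple: $s$ has a log-concave law, and the $\mu_i$ are independent given $s$. Their score for $s_a$ approximates the extremal function in the definition of $\lambda(\Delta)$. For a given susceptibility, this choice maximizes the information about $s_a$ that rounding removes.

## 4 The sparse means problem in an orthogonal basis

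The priors in Theorem 2 are built for the purpose. We now turn to Example 2, with $\alpha\in(0,1)$ and $\psi,\Delta>0$ fixed. The coordinates of $X'z$ are marginally independent with density
$$p_1(w)=(1-\alpha)\phi(w;0,1)+\alpha\phi(w;0,1+\psi).$$
Hence $\chi=1+\sup_w(\log p_1)''(w)$ depends only on $(\alpha,\psi)$.

For $n$ a power of two, the *Walsh–Hadamard design* has entries $n^{-1/2}(-1)^{i\cdot j}$, indexed by binary vectors. It is the saturated two-level factorial design, and also a Haar wavelet packet basis.

**Theorem 3.** *(a) If $\chi<\lambda(\Delta)$, then for every orthogonal $X$ and every $y\in\mathbb Z^n$, Algorithm 1 reaches total variation error $\varepsilon$ in $O\{n+\log(1/\varepsilon)\}$ iterations. Here $z$ is initialized from $N\{0,(1+\psi)I_n\}$ truncated to $\mathcal C_y$, and the constant depends only on $(\alpha,\psi,\Delta)$.*

*(b) If $\chi>1+12/\Delta^2$, then sampling $p(\gamma\mid y)$ under the Walsh–Hadamard design is NP-hard. The only input is $y\in\mathbb Z^n$, and it may be restricted to $\|y\|_\infty\le n^6$.*

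For example, $\alpha=0.1$ and $\psi=100$ give $\chi\approx2.95$. Sampling is then tractable for $\Delta\le2$ and NP-hard for $\Delta\ge2.5$. Without rounding, it requires one fast transform and $n$ independent draws.

**Corollary 1.** *Consider sampling $p(\gamma\mid y)$ for worst-case $y$ under the Walsh–Hadamard design.*

*(a) If $p_1$ is log-concave, the problem is tractable for every fixed $\Delta$. Otherwise it is NP-hard for all sufficiently large $\Delta$.*

*(b) Fix $\psi$ and let $\Delta_\alpha=\{\psi(1+\psi)^{-1}\log(1/\alpha)\}^{-1/2}$. For each sufficiently small $\alpha$, the problem is tractable when $\Delta\le4.44\Delta_\alpha$ and NP-hard when $\Delta\ge4.90\Delta_\alpha$.*

Since $\Delta_\alpha\to0$ as $\alpha\to0$, any fixed amount of rounding makes the problem hard for a sufficiently sparse prior. The scalability that Kowal and Wu (2021) obtain for $X=I_n$ therefore cannot extend to all orthogonal bases and all data, unless NP = RP.

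## 5 Conclusion

For bounded cells, $\chi<\lambda(\Delta)$ guarantees that a continuous data sampler yields a discrete data sampler with a dimension-free rate. Above this threshold, sampling can be NP-hard.

Several cases remain open. We do not settle the complexity at $\chi=\lambda(\Delta)$, or for the spike-and-slab prior when $\lambda(\Delta)\le\chi\le1+12/\Delta^2$. The responses in Theorem 3(b) are adversarial, and the theorem says nothing about data drawn from the prior or about compactly supported wavelet bases.

## Appendix A. Proofs and technical details

Both reductions use the NP-completeness of unweighted Max-Cut (Garey et al., 1976). Since cut sizes can be checked, finding a maximum cut in polynomial time with probability at least $1/2$ implies NP = RP. We may assume that the number of vertices $K$ is large, by adding isolated vertices. For $\sigma\in\{\pm1\}^K$, let $\mathrm{cut}(\sigma)$ count the edges whose endpoints have different signs.

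### A.1 Upper bounds

*Proof (Lemma 1).* After translation, $U$ is a standard normal restricted to an interval $\mathcal J$. Its spectral gap is the first positive Neumann eigenvalue of $-f''+tf'$. The map $f\mapsto v=e^{-t^2/4}f'$ sends the nonconstant Neumann eigenfunctions onto the Dirichlet eigenfunctions of $-v''+(t^2/4+1/2)v$ and preserves eigenvalues. The gap is therefore
$$\frac12+\min_{v\in H_0^1(\mathcal J)}\frac{\int(v'^2+t^2v^2/4)}{\int v^2}.$$
Symmetric decreasing rearrangement of $|v|$ preserves the denominator, does not increase the numerator, and moves the support into $[-\Delta/2,\Delta/2]$. This proves the first claim.

On that interval, $0\le t^2/4\le\Delta^2/16$ and the first Dirichlet eigenvalue of $-v''$ is $\pi^2/\Delta^2$. On $\mathbb R$, the minimum ratio is $1/2$, attained only by multiples of $e^{-t^2/4}$. These facts give the bounds. For $\Delta=2$, the positive eigenfunction $v=(1-t^2)e^{-t^2/4}$ gives $\lambda(2)=3$. ∎

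On the symmetric interval the minimizing $v$ is even, so the extremal $f$ can be taken smooth and odd.

*Proof (Theorem 1(a)).* Work under $p(\theta,z\mid y)$. For bounded $f$, let $G(z)=\mathbb E\{f(\theta)\mid z\}$. The transition operator $Tf=\mathbb E(G\mid\theta)$ is a positive self-adjoint contraction.

Differentiation gives $\nabla G=\mathrm{Cov}(f,\mu\mid z)$, so $\|\nabla G\|^2\le\chi\,\mathrm{Var}(f\mid z)$. Given $\theta$, the $z_i$ are independent, and Poincaré inequalities tensorize. With $\bar\rho=\chi/\lambda(\Delta)$, Lemma 1 yields
$$\langle f,(T-T^2)f\rangle=\mathbb E\,\mathrm{Var}(G\mid\theta)\le\bar\rho\,\mathbb E\,\mathrm{Var}(f\mid z)=\bar\rho\,\langle f,f-Tf\rangle .$$
By density this holds on $L^2$. If $\bar\rho<1$, the spectrum of $T$ thus lies in $[0,\bar\rho]\cup\{1\}$. If $Tf=f$, then $\mathrm{Var}(f\mid z)=0$ for almost every $z$. Since $p(\theta\mid z)$ is equivalent to the prior, $f$ is constant. Hence $\rho\le\bar\rho$, which is trivial if $\bar\rho\ge1$.

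For the initial law, let $V$ be standard normal truncated to the symmetric box $\mathcal C_y-c$. Then
$$p(\theta\mid y)\propto p(\theta\mid z=c)\,W(\theta),\qquad W(\theta)=\mathbb E_Ve^{V'(\mu-c)}\ge1,$$
by Jensen's inequality. The initial density relative to the posterior is therefore at most $\bar W=\mathbb E(W\mid z=c)$. The function $v\mapsto\log\mathbb E\{e^{v'(\mu-c)}\mid z=c\}$ has Hessian $\mathrm{Cov}(\mu\mid z=c+v)$, so
$$\log\bar W\le\Delta\|\mathbb E(\mu\mid z=c)-c\|_1/2+\chi n\Delta^2/8.$$
By Cauchy–Schwarz, the total variation error is at most $\rho^t\bar W^{1/2}/2$. ∎

### A.2 Extremal priors

**The building block.** Fix $0<\rho_0<\chi_0/\lambda(\Delta)$. Extend the odd extremal function to a smooth odd function of period $4\Delta$ and truncate its Fourier series. This gives an odd trigonometric polynomial $\varphi$ and a number $\chi_1<\chi_0$ with
$$\chi_1\mathbb E\varphi(U_0)^2>\rho_0\,\mathbb E\varphi'(U_0)^2.$$
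For $\eta\in(0,1)$, let $Z\sim N\{0,1/(1-\eta)\}$, and let $U$ be $Z$ truncated to $[-\Delta/2,\Delta/2]$. Define
$$\omega(t)=\frac{\varphi'(t)^2+2\delta}{\chi_1}+\Big\{\frac54\sin\frac{\pi t}{2\Delta}\Big\}^{2k}.$$
As $k\to\infty$, the last term tends to zero uniformly on $[-\Delta/2,\Delta/2]$ and to infinity near $t=\Delta$. Taking $\eta,\delta>0$ small and then $k$ large, we obtain
$$\chi_1+2\eta\le\chi_0,\qquad \mathbb E\varphi(U)^2>\rho_0\,\mathbb E\omega(U),\qquad\mathbb E\varphi(Z)^2<\mathbb E\omega(Z).\tag{3}$$

Set
$$P(s,t)=1+s\varphi(t)+s^2\{\varphi(t)^2-\omega(t)\}/2,\qquad\ell=\log P.$$
At $s=0$ we have $\ell_{ss}=-\omega$, $\ell_{st}=\varphi'$ and $\ell_{tt}=0$. By periodicity, for all small $s_0>0$,
$$\tfrac12\le P\le\tfrac32,\qquad|\ell_{tt}|\le\eta/2,\qquad-\chi_1\ell_{ss}\ge\ell_{st}^2+\delta\qquad(|s|\le s_0,\ t\in\mathbb R).\tag{4}$$

**The model.** Given $\Gamma$, let $s\in[-s_0,s_0]^K$. Assign $N$ observations to each vertex $a$, with $P_i(s,t)=P(s_a,t)$. Assign $L$ observations to each edge $ab$, with $P_i(s,t)=P(s_a,t)P(-s_b,t)$.

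Each $P_i$ is a trigonometric polynomial in $t$. Define $\tilde P_i(s,x)$ by replacing each term $e^{\mathrm iut}$ with $e^{u^2/(2\eta)}e^{\mathrm iux/\eta}$. Then $P_i(s,t)$ is the mean of $\tilde P_i(s,\cdot)$ under $N(\eta t,\eta)$. For small $s_0$, chosen independently of $\Gamma$, we also have $1/2\le\tilde P_i\le3/2$. Take the proper prior
$$p(s,\mu)\propto\prod_i\exp\{-(\eta^{-1}-1)\mu_i^2/2\}\,\tilde P_i(s,\mu_i).$$
Completing the square gives
$$p(s,z)\propto\prod_ie^{-(1-\eta)z_i^2/2}P_i(s,z_i),\qquad p(\mu\mid s,z)\propto\prod_i\phi(\mu_i;\eta z_i,\eta)\,\tilde P_i(s,\mu_i).\tag{5}$$
Let $B_a$ index the observations of vertex $a$ and its incident edges. Given $z$, the $s_a$ are independent, with log densities $V_a(s_a)=\sum_{i\in B_a}\ell(\pm s_a,z_i)$ up to constants.

**Lemma 2.** *If $N\delta\ge LK\sup\ell_{st}^2$, then $\chi\le\chi_0$.*

*Proof.* By Tweedie's formula and (4)–(5),
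$$\mathbb E(\mu_i\mid s,z)=\eta z_i+\partial_t\log P_i(s,z_i),\qquad \mathrm{Var}(\mu_i\mid s,z)\le2\eta.$$
For a unit vector $v$, it follows that
$$\mathrm{Var}(v'\mu\mid z)\le2\eta+\sum_a\mathrm{Var}\{G_a(s_a)\mid z\},\qquad G_a(s_a)=\sum_{i\in B_a}v_i\,\ell_t(\pm s_a,z_i).$$
Let $w_a$ be the sum of $v_i^2$ over $B_a$, with edge observations given weight $1/2$, so that $\sum_aw_a=1$. Weighted Cauchy–Schwarz and (4) give
$$G_a'^2\le w_a\Big\{\sum_{i\in B_a}\ell_{st}(\pm s_a,z_i)^2+LK\sup\ell_{st}^2\Big\}\le-w_a\chi_1V_a''.$$
For a density proportional to $e^V$ on an interval, with $V''<0$, the inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}\,G\le\mathbb E\{G'^2/(-V'')\}$. Hence $\mathrm{Var}(v'\mu\mid z)\le2\eta+\chi_1\le\chi_0$. ∎

Integrating (5) over the box for $y=0$, and using that $\varphi$ is odd and $\omega$ is even, gives
$$p(s\mid y=0)\propto\prod_a(1+As_a^2)^N\prod_{ab\in\Gamma}J(s_a,s_b)^L.\tag{6}$$
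Here $2A=\mathbb E\varphi(U)^2-\mathbb E\omega(U)$ and
$$J(s,s')=1+A(s^2+s'^2)+\tfrac14s^2s'^2\,\mathbb E\{\varphi(U)^2-\omega(U)\}^2-ss'\,\mathbb E\varphi(U)^2.$$
By (4), $1/4\le J\le9/4$.

*Proof (Theorem 1(b)).* Take a single vertex, $N=n$ and $L=0$. By (6),
$$\{n\,\mathrm{Var}(s\mid y)\}^{-1}\to\max\{0,-2A\}.$$
This is Laplace's method when $A<0$. When $A\ge0$, the variance is bounded away from zero.

Uniformly, $-\ell_{ss}\ge\{1-O(s_0)\}\omega$, so Brascamp–Lieb gives $\mathrm{Var}(s\mid z)\le\{1+O(s_0)\}/\sum_i\omega(z_i)$. Given $s$ and $y=0$, the $z_i$ are iid with density $1+O(s_0)$ relative to $U$. Since $\omega$ is bounded above and away from zero, the law of large numbers yields
$$\limsup_n\,n\,\mathbb E\{\mathrm{Var}(s\mid z)\mid y\}\le\{1+O(s_0)\}/\mathbb E\omega(U).$$
The lag-one autocorrelation of $s$ is $1-\mathbb E\{\mathrm{Var}(s\mid z)\mid y\}/\mathrm{Var}(s\mid y)$. By (3),
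$$\liminf_n\rho\ge1-\{1+O(s_0)\}\max\{0,1-\rho_0\}.$$
Let $s_0\downarrow0$ and then $\rho_0\uparrow\chi_0/\lambda(\Delta)$. Together with part (a), this identifies the supremum.

If $\chi_0>\lambda(\Delta)$, take $\rho_0=1$, so that $A>0$. Successive stationary draws $s,s'$ are independent given the intervening $z$. Testing with $\mathrm{sign}(s)$ gives
$$1-\rho\le2\Pr(ss'<0)\le2\Pr(|s|<s_0/2)+2\Pr(|s-s'|\ge s_0/2).$$
The first term is exponentially small by (6). The second is exponentially small by concentration for strongly log-concave laws, because (4) gives $-V''\ge n\delta/\chi_1$. ∎

*Proof (Theorem 2).* Take $\rho_0=1$, $L=K^2$ and $N=K^9$. Lemma 2 and (5) give the first two claims.

Let $\Pi_0$ be the product law proportional to $\prod_a(1+As_a^2)^N$, where $A>0$. Let $\Omega$ be the event that $|s_a|\ge s_0-K^{-4}$ for all $a$. Comparing each factor on $|s_a|<s_0-K^{-4}$ with its values on $|s_a|\ge s_0-K^{-4}/2$ shows that $\Pi_0(\Omega^c)=O(K^5e^{-cK^5})$ for some $c>0$. The logarithm of the edge product in (6) is $O(K^4)$, so the posterior probability of $\Omega$ tends to one.

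On $\Omega$, that logarithm equals a constant plus $c'K^2\,\mathrm{cut}\{\mathrm{sign}(s)\}+O(1)$, where
$$c'=\log\{J(s_0,-s_0)/J(s_0,s_0)\}>0.$$
The signs are uniform under $\Pi_0(\cdot\mid\Omega)$. Thus $\mathrm{sign}(s)$ fails to be a maximum cut with posterior probability at most $o(1)+O(2^Ke^{-c'K^2})$. This proves the third claim.

Finally, the prior of $s$ is (6) with $Z$ in place of $U$, for which $A<0$ by (3). The vertex factors contribute at most $-2|A|N$ to the log-Hessian in every direction, and the edges contribute $O(LK)$. This prior is therefore log-concave for large $K$. ∎

### A.3 Sparse means

Let $\kappa=1/(1+\psi)$ and $D=(1-\alpha)/(\alpha\sqrt\kappa)$. Then
$$p_1(w)\propto e^{-\kappa w^2/2+r(w)},\qquad r(w)=\log\{1+De^{-(1-\kappa)w^2/2}\},\qquad\chi=1-\kappa+\sup r''.$$
The function $r$ is positive, even, analytic and strictly decreasing in $|w|$, with bounded derivatives. From now on, let $\Pi_0$ be $N(0,\kappa^{-1}I_n)$ truncated to $\mathcal C_y$, with expectation $\mathbb E_0$. It is a product law, and
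$$p(dz\mid y)\propto e^{\Psi(z)}\Pi_0(dz),\qquad\Psi(z)=\sum_jr\{(X'z)_j\}\in[0,nr(0)].\tag{7}$$
Given $z$, the $\gamma_j$ are independent with success probabilities $\exp[-r\{(X'z)_j\}]$.

*Proof (Theorem 3(a)).* By (7), the initial law of $z$, and hence of $\theta$, has density at most $e^{nr(0)}$ relative to the posterior. The error after $t$ iterations is at most $\rho^te^{nr(0)/2}/2$. Now apply Theorem 1(a). ∎

For part (b), we find a function with two maxima, use it to encode a graph in an optimization problem, and construct responses whose posterior solves that problem. Constants depend only on $(\alpha,\psi,\Delta)$, and limits are taken as $K\to\infty$.

Let $U$ now denote $N(0,1/\kappa)$ truncated to $[-\Delta/2,\Delta/2]$, with variance $v$ and rate function
$$I(m)=\sup_u\{um-\log\mathbb Ee^{uU}\}.$$
On $(-\Delta/2,\Delta/2)$, the function $I$ is even and analytic, and it diverges at the endpoints. Its second derivative is the reciprocal of a tilted variance, so $I''(0)=1/v$ and $I''\ge4/\Delta^2$.

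**Lemma 3.** *Suppose $\chi>1+12/\Delta^2$. There are $w_0>0$ with $w_0/\Delta$ a dyadic rational, $\nu\in(0,1)$, $m_*\in(0,\Delta/2)$, $c>0$ and an integer $l\ge1$ with the following property. If*
$$R(m)=\{r(w_0+m)+r(w_0-m)\}/2,\qquad F=\nu R-I,$$
*then $F(m_*)-F(m)\ge c(|m|-m_*)^{2l}$ for all $|m|<\Delta/2$.*

*Proof.* Integration by parts with the function $u(\Delta^2/4-u^2)$ gives
$$\Delta^2/4-3v=\kappa\,\mathbb E\{U^2(\Delta^2/4-U^2)\}\le\kappa v\Delta^2/4.$$
Thus $1/v\le12/\Delta^2+\kappa<\sup r''$, and we may choose $w_0$ of the required form with $r''(w_0)>1/v$. For $\nu$ near one, $F''(0)>0$, so zero is not a maximizer.

Choose such a $\nu$ at which the convex function $\nu\mapsto\max_m\{\nu R(m)-I(m)\}$ is differentiable. For every maximizer $m$, the value $R(m)$ is a subgradient of that function. All maximizers therefore share the same value of $R$, and hence of $I$. So they form a single pair $\pm m_*$. Since $F$ is analytic and nonconstant, $F(m_*)-F$ vanishes to finite order at these points. Outside their neighborhoods it is bounded away from zero. ∎

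**Encoding the graph.** Replace the input graph by two disjoint copies. The resulting graph $\Gamma$, on $K$ vertices, has a maximum cut $\sigma^*$ with $\sum_a\sigma_a^*=0$.

Let $q$ be the least power of two with $q\ge K^{4l+3}$, and label the vertices by distinct elements of the field $\mathbb F_q$. Write $e(x)=(-1)^{\mathrm{Tr}\,x}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. The matrix
$$H_{x\xi}=q^{-1}e(x_1\xi_1+x_2\xi_2),\qquad x,\xi\in\mathbb F_q^2,$$
is symmetric and orthogonal. With $Q_\xi(a)=a^2+\xi_1a+\xi_2$, define
$$S=\{(as,s):a\text{ a vertex},\ s\in\mathbb F_q\setminus\{0\}\},\qquad\mathcal L_a=\{\xi:Q_\xi(a)=0\}.$$
The lines $\mathcal L_a$ and $\mathcal L_b$ meet only at $\xi_{ab}=(a+b,ab)$, and no point lies on three lines. Let $\mathcal P_a$ be the set of $q-K+1$ points of $\mathcal L_a$ that lie on no other vertex's line. For $t\in(-\Delta/2,\Delta/2)^S$, extended by zero to $\mathbb F_q^2$, set
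$$\mathcal G(t)=\nu\sum_a\sum_{\xi\in\mathcal P_a}R\{(Ht)_\xi\}+\sum_{ab\in\Gamma}r\{(Ht)_{\xi_{ab}}\},\qquad\mathcal F(t)=\mathcal G(t)-\sum_{x\in S}I(t_x).$$

**Lemma 4.** *Let $c_0=\{r(0)-r(2m_*)\}/2>0$. For large $K$, if $\mathcal F(t)\ge\max\mathcal F-c_0$, then there is a maximum cut $\sigma$ with $|(Ht)_\xi-m_*\sigma_a|\le m_*/2$ for all vertices $a$ and all $\xi\in\mathcal P_a$.*

*Proof.* Write $t_{(as,s)}=e(a^2s)\{m_a+f_a(s)\}$ with $\sum_{s\ne0}f_a(s)=0$. Let
$$\bar m=\sum_am_a,\qquad\|f\|^2=\sum_{a,s}f_a(s)^2,\qquad\hat f_a(u)=q^{-1}\sum_{s\ne0}e(su)f_a(s).$$
Orthogonality of characters gives
$$(Ht)_\xi=\sum_am_a1\{\xi\in\mathcal L_a\}-\bar m/q+d_\xi,\qquad d_\xi=\sum_b\hat f_b\{Q_\xi(b)\}.\tag{8}$$
It also gives $\hat f_b(0)=0$, $\sum_u\hat f_b(u)=0$ and $\sum_u\hat f_b(u)^2=\|f_b\|^2/q$. For $b\ne a$, the map $\xi\mapsto Q_\xi(b)$ is a bijection from $\mathcal L_a$ to $\mathbb F_q$. Therefore
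$$\sum_{\xi\in\mathcal L_a}d_\xi=0,\qquad\sum_{\xi\in\mathcal L_a}d_\xi^2\le\tau^2:=K\|f\|^2/q,\qquad\Big|\sum_{\xi\in\mathcal P_a}d_\xi\Big|\le K\tau.$$
Taylor expansion now yields
$$\sum_{\xi\in\mathcal P_a}R\{(Ht)_\xi\}=(q-K+1)R(m_a)-\bar mR'(m_a)+O(K\tau+\tau^2+K^2/q),$$
$$r\{(Ht)_{\xi_{ab}}\}=r(m_a+m_b)+O(\tau+K/q).$$
By evenness and strong convexity,
$$\sum_xI(t_x)\ge(q-1)\sum_aI(m_a)+2\|f\|^2/\Delta^2,$$
with equality if $f=0$. The total Taylor error is $O(K^2\tau+K\tau^2+K^3/q)$, which for large $K$ is at most $\|f\|^2/\Delta^2+O(K^5/q)$. Hence
$$\mathcal F(t)\le(q-1)\sum_aF(m_a)+\mathcal E(m)-\|f\|^2/\Delta^2+o(1),$$
with equality up to $o(1)$ if $f=0$, where
$$\mathcal E(m)=-\nu(K-2)\sum_aR(m_a)-\nu\bar m\sum_aR'(m_a)+\sum_{ab\in\Gamma}r(m_a+m_b).$$

Compare $t$ with the point given by $m=m_*\sigma^*$ and $f=0$. The hypothesis implies
$$(q-1)\sum_a\{F(m_*)-F(m_a)\}+\|f\|^2/\Delta^2\le\mathcal E(m)-\mathcal E(m_*\sigma^*)+c_0+o(1).\tag{9}$$
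Both $|\mathcal E|$ and its Lipschitz constant in the supremum norm are $O(K^2)$. Thus $\tau^2=O(K^3/q)=o(1)$. With $\sigma=\mathrm{sign}(m)$, Lemma 3 gives
$$\|m-m_*\sigma\|_\infty=O\{(K^2/q)^{1/(2l)}\}=o(K^{-2}).$$
By (8), $(Ht)_\xi=m_*\sigma_a+o(1)$ uniformly on $\mathcal P_a$.

The left side of (9) is nonnegative, so $\mathcal E(m_*\sigma)\ge\mathcal E(m_*\sigma^*)-c_0-o(1)$. Since $\nu R'(m_*)=I'(m_*)>0$,
$$\mathcal E(m_*\sigma)=\text{constant}-m_*I'(m_*)\Big(\sum_a\sigma_a\Big)^2+2c_0\,\mathrm{cut}(\sigma).$$
As $\sigma^*$ is balanced, $\mathrm{cut}(\sigma)\ge\mathrm{cut}(\sigma^*)-1/2-o(1)$. Cut sizes are integers, so $\sigma$ is a maximum cut. ∎

*Proof (Theorem 3(b)).* **Step 1: the responses.** Choose an integer $k_0\ge0$ with $2^{k_0}w_0/\Delta\in\mathbb Z$. Set
$$M=2^{k_0}q^4=2^k,\qquad n=M^2q^2,\qquad B=n^4.$$
Index observations by $(i,j,x)$ and coefficients by $(i',j',\xi)$, both in $\mathbb F_2^k\times\mathbb F_2^k\times\mathbb F_q^2$. In dual bases for the trace form, the Walsh–Hadamard design is
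$$X_{(i,j,x),(i',j',\xi)}=M^{-1}(-1)^{i\cdot i'+j\cdot j'}H_{x\xi}.$$
Let $\nu'$ be a multiple of $2/q^3$ within $2/q^3$ of $\nu$. We need not compute $\nu$: the reduction tries every such multiple in $[0,1]$ and keeps the best cut.

Define an array $\beta(j',\xi)$, depending on $j'$ only through its first $3\log_2q$ bits, as follows.

- For $\xi\in\bigcup_a\mathcal P_a$, it takes each of the values $\pm w_0$ on a fraction $\nu'/2$ of the $j'$, and the values $\pm B\Delta$ equally often on the rest.
- For $\xi=\xi_{ab}$ with $ab$ an edge, it is zero.
- For all other $\xi$, it takes the values $\pm B\Delta$ equally often.

Put
$$Y(j,x)=\Delta^{-1}\sum_{j',\xi}(-1)^{j\cdot j'}H_{x\xi}\,\beta(j',\xi).$$
Summing over the unused bits of $j'$ gives a factor of $0$ or $2^{k_0}q$, so $Y$ is integer-valued. Since $\sum_{j'}\beta(j',\xi)=0$, we have $Y(0,x)=0$.

We need two more arrays. The first is
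$$\zeta_1(i)=M1\{i=0\}-1+2M(-1)^{i_1}.$$
It has sign $(-1)^{i_1}$. Its transform $\sum_i(-1)^{i\cdot i'}\zeta_1(i)$ is zero at $i'=0$ and at least $M$ elsewhere. The second, $\zeta_2(j,x)$, equals $0$ on $\{0\}\times S$, equals $Mq^2$ at $(0,0)$, and equals $1$ elsewhere. The entry at the origin dominates, so $\sum_{j,x}(-1)^{j\cdot j'}H_{x\xi}\zeta_2(j,x)\ge1/q$ for all $(j',\xi)$.

The responses are
$$y(i,j,x)=1\{i=0\}Y(j,x)+(2qB+\|Y\|_\infty)\,\zeta_1(i)\,\zeta_2(j,x).$$
They are computable in time polynomial in $K$, and $\|y\|_\infty=O(n^{11/2})\le n^6$. Call an observation *free* if $j=0$ and $x\in S$. By construction:

- free observations have $y=0$;
- all other observations have $|y|\ge B$ and sign $(-1)^{i_1}$;
- $\Delta(X'y)(i',j',\xi)$ equals $\beta(j',\xi)$ if $i'=0$, and is at least $B\Delta$ otherwise.

**Step 2: reduction to $\mathcal G$.** Let $\Omega$ be the event that every non-free coordinate of $z$ lies within $n^{-2}$ of the endpoint of its cell nearest zero. On those cells the log density under $\Pi_0$ has slope at least $\kappa\Delta(B-1/2)$ in absolute value. So
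$$\Pi_0(\Omega^c)\le n\exp\{-\kappa\Delta(B-1/2)/n^2\}.$$
By (7), the posterior probability of $\Omega^c$ is at most $e^{nr(0)}$ times this bound, and tends to zero.

For $x\in S$, let $t_x=M^{-1}\sum_iz(i,0,x)$. On $\Omega$, the non-free coordinates of $z-\Delta y$ equal $-(-1)^{i_1}\Delta/2+O(n^{-2})$. Their leading terms cancel on summing over $i$. Hence
$$(X'z)(0,j',\xi)=\beta(j',\xi)+(Ht)_\xi+O(n^{-3/2}).\tag{10}$$
Coefficients with $|X'y|\ge B$ have $|X'z|\ge\Delta(B-\sqrt n/2)$ and contribute $o(1)$ in total to $\Psi$. Summing over the remaining coefficients, and using $Kq|\nu'-\nu|=o(1)$, gives
$$\Psi(z)=M\mathcal G(t)+o(M)\quad\text{uniformly on }\Omega.\tag{11}$$

**Step 3: concentration.** Under $\Pi_0$, the $t_x$ are independent averages of $M$ copies of $U$, and they are independent of $\Omega$. Chernoff's bound gives $\Pi_0\{I(t_x)>u\}\le2e^{-Mu}$, so $\mathbb E_0e^{(M-1)I(t_x)}\le2M$. Now
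$$M\mathcal G=(M-1)\mathcal F+(M-1)\sum_xI(t_x)+\mathcal G,$$
where $\sup\mathcal G=O(Kq)$ and $|S|\log M=o(M)$. Therefore
$$\mathbb E_0\big[e^{M\mathcal G}\,1\{\mathcal F<\max\mathcal F-c_0\}\big]\le\exp\{M(\max\mathcal F-c_0)+o(M)\}.\tag{12}$$

For the normalizing constant, let $t^*$ maximize $\mathcal F$. Exponentially tilt each free coordinate $z(i,0,x)$ to have mean $t_x^*$, and write $\mathbb E_*$ for the tilted expectation. The relative entropy of this tilt is $M\sum_xI(t_x^*)$. Since $H$ is orthogonal, the Hessian of $\mathcal G$ has bounded operator norm, so $\mathbb E_*\mathcal G(t)\ge\mathcal G(t^*)-O(|S|/M)$. Jensen's inequality gives
$$\mathbb E_0e^{M\mathcal G}\ge\exp\{M\max\mathcal F-O(|S|)\}.\tag{13}$$
By (7) and (11)–(13), with posterior probability tending to one, $\Omega$ holds and $\mathcal F(t)\ge\max\mathcal F-c_0$.

**Step 4: decoding.** On this event, let $\sigma$ be the maximum cut from Lemma 4. For each vertex $a$, fix one $\xi\in\mathcal P_a$. Sum the indicators $\gamma(0,j',\xi)$ over those $j'$ with $\beta=w_0$, and subtract their sum over those with $\beta=-w_0$. By (10), the conditional mean of this difference given $z$ is
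$$\frac{\nu'M}{2}\big\{e^{-r(w_0+u)}-e^{-r(w_0-u)}\big\}+o(1),\qquad u=(Ht)_\xi.$$
Here $\sigma_au\in[m_*/2,3m_*/2]$. Since $r$ strictly decreases in $|w|$, the mean has sign $\sigma_a$ and magnitude at least a constant times $M$. By Hoeffding's inequality and a union bound, all $K$ differences have the correct signs with probability tending to one.

A sampler for $p(\gamma\mid y)$ with total variation error at most $1/4$ therefore finds a maximum cut with probability at least $3/4-o(1)$. ∎

*Proof (Corollary 1).* Log-concavity of $p_1$ is equivalent to $\chi\le1$, and $\lambda(\Delta)>1$. Part (a) follows from Theorem 3.

For (b), let $u=1-e^{-r(w)}$ be the posterior probability of the spike. Direct calculation gives
$$\mathrm{Var}\{\theta_j\mid(X'z)_j=w\}=(1-\kappa)\Big[1-u+2u(1-u)\Big\{\log D+\log\frac{1-u}{u}\Big\}\Big].$$
The term $u(1-u)\log\{(1-u)/u\}$ is bounded, and $u=1/2$ is attained when $D\ge1$. Thus $\chi=1/(2\Delta_\alpha^2)+O(1)$ as $\alpha\to0$. The claim follows from Theorem 3, Lemma 1, and the inequalities $4.44^2<2\pi^2$ and $4.90^2>24$. ∎
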